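# The worst-case complexity of the Mo–Zhang–Wei SQP method on bounded domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many iterations the SQP method of Mo, Zhang and Wei can take before its search direction has norm at most $\varepsilon$. We assume that the run stays in a fixed ball, that the first two derivatives of the data and the initial constraint violation have fixed bounds, and that the matrices of the subproblems are uniformly bounded and positive definite. When there are several constraints, the predicted decrease is computed from all of them. The worst case is then of order $\varepsilon^{-3}$ in every dimension $n\ge3$, and of order $\varepsilon^{-3}/\log^2(1/\varepsilon)$ in the plane. The lower bounds are attained with a linear objective, one smooth constraint, identity matrices and an open set of initial points. For $n\ge4$ the examples satisfy every assumption of the original convergence theorem.

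*Keywords:* SQP method; Inequality constrained optimization; Worst-case complexity; Lower bound; Near-critical values

## 1. Introduction

We are concerned with the problem

$$\min\ f(x)\quad\text{s.t.}\quad c_i(x)\le0,\quad i\in I=\{1,\dots,m\},\tag{1}$$

where $f,c_i:R^n\to R$ are twice continuously differentiable. The linearized constraints of the classical SQP method may have no common solution. Burke and Han [5] dealt with this by relaxing them. Mo, Zhang and Wei [12] used the single subproblem

$$\begin{aligned}\min_{d,z}\quad&z+\tfrac12d^TB_kd\\ \text{s.t.}\quad&\nabla f(x_k)^Td\le z,\qquad c_i(x_k)+\nabla c_i(x_k)^Td\le z,\quad i\in I,\end{aligned}\tag{2}$$

which is always consistent and is of the type used in methods of centers [14]. They combined it with a line search on a penalty function, whose parameter is raised only when a descent test fails. Ansary and Panda [1] extended the method to several objectives. The analysis in [12] is asymptotic and assumes bounded iterates. It does not say how soon the stopping test $\|d_k\|\le\varepsilon$ of the implementation is met.

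Upper bounds of this kind are known for other SQP methods. Curtis, O'Neill and Robinson [8] proved $O(\varepsilon^{-2})$ for a deterministic method with uniformly regular equality constraints. Facchinei et al. [9] studied schemes for inequality constraints. They obtained $O(\varepsilon^{-2})$ under a constraint qualification, $O(\varepsilon^{-3})$ from a feasible point, and $O(\varepsilon^{-4})$ in general.

The standard lower bounds for first-order methods have exponent two. They use unbounded iterates, as in Cartis, Gould and Toint [7], or a dimension that grows with $1/\varepsilon$, as in Carmon et al. [6]. On a bounded domain of fixed dimension, stationary points can be found faster; see Vavasis [16] and Bubeck and Mikulincer [4]. These constructions therefore do not show what happens under the boundedness assumption of [12].

In this paper we settle that question for the method of [12]. Under the quantitative assumptions of Section 3, and with the convention of Remark 1 when $m>1$, the worst-case number of iterations is

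$$\Theta\!\left(\frac{\varepsilon^{-3}}{\log^2(1/\varepsilon)}\right)\quad\text{for }n=2,\qquad\qquad\Theta(\varepsilon^{-3})\quad\text{for }n\ge3.$$

The examples depend on $\varepsilon$, but the bounds on their data and iterates do not. They use $B_k=\mathrm{Id}$. For $n\ge4$ they also satisfy the global linear independence assumption of [12], so that assumption does not improve the order. A suitable constant stepsize with the same subproblem needs only $O(\varepsilon^{-2})$ iterations (Remark 2). The loss is thus caused by the penalty update and the line search.

The dependence on the dimension is related to Sard's theorem. Our examples adapt Whitney's function that is nonconstant on an arc of critical points [18], using a Peano curve with gaps as in Osgood [13]. Along the curve we insert solutions of an eikonal equation, on which the line search can take only very short steps.

The planar upper bound rests on a packing inequality, Lemma 3. Its qualitative forerunners are due to Besicovitch and Schoenberg [3] and Bates [2]. Counting by volume, as in Yomdin's estimates for near-critical values [19], gives the inequality without its logarithm. We obtain the sharp logarithm by applying isoperimetry at all scales. A discrete relative of this argument occurs in the array numbering problem of Mitchison and Durbin [11].

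Section 2 states the algorithm. Section 3 proves the upper bounds, and Section 4 constructs the examples. Section 5 contains concluding remarks.

## 2. The algorithm

Norms are Euclidean, and $e_1,\dots,e_n$ are the coordinate vectors. Put

$$\Phi(x)=\max_{i\in I}\{c_i(x),0\},\qquad\Psi_\sigma(x)=f(x)+\sigma\Phi(x),$$

$$\Phi^*(x;d)=\max_{i\in I}\{c_i(x)+\nabla c_i(x)^Td,0\}-\Phi(x),\qquad\theta_\sigma(x;d)=\nabla f(x)^Td+\sigma\Phi^*(x;d).$$

**Algorithm 1** (Mo, Zhang and Wei [12]).

*Step 0:* Choose $x_0$, a symmetric positive definite $B_0$, and numbers $\omega\in(0,1)$, $\beta\in(0,1/2)$, $\sigma_0>0$. Put $k=0$.

*Step 1:* Let $(d_k,z_k)$ solve (2). Stop if $d_k=0$.

*Step 2:* Keep $\sigma_{k+1}=\sigma_k$ if $\theta_{\sigma_k}(x_k;d_k)\le-d_k^TB_kd_k$. If this test fails, put

$$\sigma_{k+1}=\max\{s_k,2\sigma_k\},\qquad s_k=\frac{\nabla f(x_k)^Td_k+d_k^TB_kd_k}{-\Phi^*(x_k;d_k)}.\tag{3}$$

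*Step 3:* Put $x_{k+1}=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{1,\omega,\omega^2,\dots\}$ with

$$\Psi_{\sigma_{k+1}}(x_k+td_k)-\Psi_{\sigma_{k+1}}(x_k)\le\beta t\,\theta_{\sigma_{k+1}}(x_k;d_k).$$

*Step 4:* Choose a symmetric positive definite $B_{k+1}$, increase $k$ by one and return to Step 1.

**Remark 1.** In [12] the maximum defining $\Phi^*$ runs only over $I_0(x)=\{i:c_i(x)=\Phi(x)\}$. The descent estimate (27) of that paper needs all of $I$, since a constraint outside $I_0(x)$ may become the largest during a step. We therefore use $I$.

For $m=1$ the two index sets differ only at strictly feasible points. There $z_k\le0$, so both definitions give $\Phi^*(x_k;d_k)=0$, an empty maximum being read as zero. Hence all our lower bounds, and our upper bounds for $m=1$, apply to the algorithm exactly as published.

## 3. Global complexity

We number the assumptions as in [12] and make their constants explicit.

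**Assumption 1.** All points $x_k$ and $x_k+d_k$ lie in $\Omega=\{x:\|x\|\le D\}$.

**Assumption 2.** The functions $f$ and $c_i$ are of class $C^2$, their gradients and Hessians have norm at most $L$ on $\Omega$, and $\Phi(x_0)\le L$.

**Assumption 3.** At every $x\in R^n$ the gradients $\nabla c_i(x)$, $i\in I_0(x)$, are linearly independent.

**Assumption 4.** The eigenvalues of every $B_k$ lie in $[M_1,M_2]$, where $M_1>0$.

This section uses only Assumptions 1, 2 and 4.

**Definition 1.** $N(\varepsilon)$ is the first index $k$ with $\|d_k\|\le\varepsilon$, and is $\infty$ if there is none.

Write

$$\Phi_k=\Phi(x_k),\qquad b_k=d_k^TB_kd_k,\qquad\Delta_k=-\Phi^*(x_k;d_k),\qquad\ell=\max\{1,L/M_1\}.$$

Subproblem (2) has multipliers $v\ge0$ and $\mu_i\ge0$ such that $v+\sum_i\mu_i=1$ and

$$B_kd_k+v\nabla f(x_k)+\sum_i\mu_i\nabla c_i(x_k)=0.\tag{4}$$

Multiplying by $d_k$ and using complementarity gives

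$$z_k+b_k=\sum_i\mu_ic_i(x_k)\le(1-v)\Phi_k.\tag{5}$$

We begin with the size of the penalty parameter.

**Lemma 1.** *If $d_k\ne0$, then $0\le\Delta_k\le\Phi_k$, Step 2 is well defined, and*

$$\theta_{\sigma_{k+1}}(x_k;d_k)\le-b_k,\qquad\sigma_{k+1}\le\max\{\sigma_k,\ 2+2\ell/\|d_k\|\}.$$

**Proof.** The inequality $\Delta_k\le\Phi_k$ holds by definition. If $z_k\le0$, then $\Delta_k=\Phi_k$, and (5) gives $\nabla f(x_k)^Td_k+b_k\le\Delta_k$. If $z_k>0$, then $\Delta_k\ge\Phi_k-z_k\ge b_k$, while $\nabla f(x_k)^Td_k\le\ell b_k/\|d_k\|$. In both cases $\Delta_k\ge0$ and

$$\nabla f(x_k)^Td_k+b_k\le(1+\ell/\|d_k\|)\Delta_k.$$

If the test in Step 2 fails, the left side exceeds $\sigma_k\Delta_k$. Hence $\Delta_k>0$ and $\sigma_k<s_k\le1+\ell/\|d_k\|$. Then $s_k\le\sigma_{k+1}\le2s_k$, and both claims follow. □

The Armijo inequality alone would lead to a bound of order $\varepsilon^{-4}$. To improve it, we show that a short step always reduces the constraint violation. Let $f_*=\min_\Omega f$ and $A=3\ell/\beta$, and define

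$$E_k=\Phi_k+\frac{f(x_k)-f_*}{\sigma_k},\qquad V_k=\Phi_k+AE_k\ge0.$$

**Lemma 2.** *If $d_k\ne0$, then Step 3 is well defined and*

$$V_k-V_{k+1}\ge\frac{\omega\,b_k}{2\ell(1+\sigma_{k+1})}.\tag{6}$$

**Proof.** We omit the index $k$ where possible, and put $\sigma=\sigma_{k+1}$ and $\theta=\theta_\sigma(x;d)\le-b$. For $0\le t\le1$, Taylor's formula gives

$$|f(x+td)-f(x)-t\nabla f(x)^Td|\le\tfrac12\ell t^2b,\qquad\Phi(x+td)\le\Phi-t\Delta+\tfrac12\ell t^2b.\tag{7}$$

Since $\beta<1/2$, every $t\le1/(\ell(1+\sigma))$ passes the test in Step 3. Therefore

$$t_k\ge\frac{\omega}{\ell(1+\sigma)}.\tag{8}$$

That test and $\sigma\ge\sigma_k$ also give

$$E_k-E_{k+1}\ge\beta t_k|\theta|/\sigma.\tag{9}$$

For $t\le1/\ell$ we have $c_i(x+td)\le(1-t)\Phi+tz+tb/2$. Since $z\le\Phi-b$,

$$\Phi(x+td)\le\max\{0,\Phi-tb/2\}\qquad(0\le t\le1/\ell).\tag{10}$$

*Case 1: $t_k<\omega/\ell$.* Suppose that $\Phi\le b/2$. Then $z<0$ and $\Delta=\Phi$. For $t\le1/\ell$, (10) gives $\Phi(x+td)\le(1-t)\Phi$, so

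$$\Psi_\sigma(x+td)-\Psi_\sigma(x)\le t\theta+tb/2\le\beta t\theta.$$

This would force $t_k\ge\omega/\ell$. Hence $\Phi>b/2$, and (10) yields $\Phi_k-\Phi_{k+1}\ge t_kb/2$. Now (6) follows from (8) and (9).

*Case 2: $t_k\ge\omega/\ell$.* We have $-\nabla f(x)^Td=|\theta|-\sigma\Delta\le|\theta|$. Since $\Psi_\sigma$ decreases, (7) gives

$$\sigma(\Phi_{k+1}-\Phi_k)\le f(x_k)-f(x_{k+1})\le2\ell t_k|\theta|.$$

By (9), $V_k-V_{k+1}\ge(A\beta-2\ell)t_k|\theta|/\sigma\ge\omega b/\sigma$, which implies (6). □

The next lemma accounts for the logarithm in the plane. It does not involve the algorithm.

**Lemma 3.** *There is an absolute constant $\kappa>0$ with the following property. If $p\ge2$ points $P_1,\dots,P_p$ in a planar disc of radius $S$ satisfy*

$$\|P_i-P_j\|^2\ge|i-j|\quad\text{for all }i,j,$$

*then $S\ge\kappa\sqrt p\,\log p$.*

**Proof.** Define the locally Lipschitz functions

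$$g(X)=\min_i\|X-P_i\|,\qquad w(X)=\min_i\{i+2\|X-P_i\|^2\}.$$

The hypothesis gives $w(P_i)=i$. Let $i$ attain the minimum in $w(X)$, let $j$ attain the minimum in $g(X)$, and put $\tau=\|X-P_i\|$. Then

$$2\tau^2\le2g^2+j-i\le2g^2+(\tau+g)^2,$$

so $\tau\le3g$. Consequently $\|\nabla w\|\le12g$ almost everywhere.

For $1\le i\le p$ and integers $l\ge0$, put

$$U(i,l)=\{X:|w(X)-i|+g(X)^2<4^l\},\qquad u_l=2^{-l}\min_i|U(i,l)|^{1/2},$$

where $|U|$ denotes area. At distance $s$ from $P_i$ we have $g\le s$ and $|w-i|\le6s^2$. Thus $U(i,l)$ contains a disc of radius $2^l/3$, and $u_l\ge1/2$.

We use the Sobolev inequality $\|\phi\|_{L^2}\le\frac12\|\nabla\phi\|_{L^1}$, valid for compactly supported Lipschitz functions on $R^2$. For $l\ge1$ take

$$\phi=\max\{0,\ 1-4^{-l}(|w-i|+g^2)\}.$$

This function is at least $3/4$ on $U(i,l-1)$ and vanishes outside $U(i,l)$. Also $\|\nabla\phi\|\le14\cdot4^{-l}g$ almost everywhere. Hence

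$$2^{l-1}u_{l-1}\le10\cdot4^{-l}\int_{U(i,l)}g.\tag{11}$$

Let $j\ge2$ and $4^j\le p$. Choose $i_0$ attaining the minimum in $u_{j+1}$, and put $U=U(i_0,j+1)$. Take a block of $4^j$ consecutive indices containing $i_0$. For $i$ in this block and $1\le l\le j$,

$$U(i,l)\subset U\cap\{g<2^l\}.$$

For fixed $l$, each point belongs to at most $2\cdot4^l$ of the sets $U(i,l)$. Summing (11) over the block therefore gives

$$4^ju_{l-1}\le40\int_{U\cap\{g<2^l\}}2^{-l}g.$$

Now sum over $l=1,\dots,j$. Since $\sum_{l:\,2^l>g}2^{-l}g\le2$ and $|U|=4^{j+1}u_{j+1}^2$, we obtain

$$u_0+\dots+u_{j-1}\le320\,u_{j+1}^2.\tag{12}$$

By induction, $u_l\ge l/3000$ for $l\le J:=1+\lfloor\log_4p\rfloor$. Indeed, this is clear for $l\le2$. The inductive step follows from (12) and $j(j-1)/(j+1)^2\ge2/9$.

Each $U(i,J)$ lies in a disc of radius $S+2^J$. Moreover $2S\ge\|P_p-P_1\|\ge\sqrt{p-1}$, so $\sqrt p\le2^J\le2\sqrt p\le6S$. Thus

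$$7\sqrt\pi\,S\ge2^Ju_J\ge\frac{\sqrt p\,\log_4p}{3000}.\qquad\square$$

We can now bound the number of iterations.

**Theorem 1.** *Let Assumptions 1, 2 and 4 hold, and let $0<\varepsilon\le1/2$. There is a constant $C$, depending only on $D,L,M_1,M_2,\beta,\omega,\sigma_0$, such that Algorithm 1 satisfies:*

1. *$N(\varepsilon)\le C\varepsilon^{-3}$ for all $n$ and $m$;*
2. *$N(\varepsilon)\le C\varepsilon^{-3}/\log^2(1/\varepsilon)$ for $n=2$ and all $m$.*

**Proof.** All constants below depend only on the listed quantities.

(1) For $k<N(\varepsilon)$, Lemma 1 gives $1+\sigma_{k+1}\le C/\varepsilon$. By Lemma 2 there is $\kappa_1>0$ such that

$$V_k-V_{k+1}\ge\kappa_1\varepsilon\|d_k\|^2\ge\kappa_1\varepsilon^3.\tag{13}$$

Since $V_k\ge0$ and $V_0\le(1+A)L+2ADL/\sigma_0$, the first claim follows.

(2) Put $h=\varepsilon^{1/4}$ and

$$K=\{k<N(\varepsilon):\ \|d_k\|\le h^2,\ \sigma_k\ge1/h\}.$$

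By (13), at most $C\varepsilon^{-2}$ indices $k<N(\varepsilon)$ have $\|d_k\|>h^2$. By (6) and the monotonicity of $\sigma_k$, at most $1+C\varepsilon^{-9/4}$ of them have $\sigma_k<1/h$. It remains to estimate $|K|$.

We claim that

$$\Phi_k\le\Phi(y)+Ch+\tfrac L2\|y-x_k\|^2\qquad(k\in K,\ y\in\Omega).\tag{14}$$

This is clear if $\Phi_k\le h$. Otherwise the most violated constraint gives $z_k\ge\Phi_k-Lh^2$. Then (5) implies

$$\sum_i\mu_ic_i(x_k)\ge\Phi_k-Lh^2,\qquad v\le Lh.$$

By (4), $\|\sum_i\mu_i\nabla c_i(x_k)\|\le Ch$. Expanding the right side of $\Phi(y)\ge\sum_i\mu_ic_i(y)$ about $x_k$ proves (14).

For $k<l$ in $K$, (13), (14) and the definition of $V_k$ give

$$\kappa_1\varepsilon^3(l-k)\le V_k-V_l\le(1+A)(\Phi_k-\Phi_l)+2ADLh\le C_1\bigl(h+\|x_k-x_l\|^2\bigr).$$

Let $Q=\lceil2C_1h/(\kappa_1\varepsilon^3)\rceil$, and select every $Q$th member of $K$, starting with the first. This gives $p=\lceil|K|/Q\rceil$ indices $k_1<\dots<k_p$ with

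$$\|x_{k_i}-x_{k_j}\|^2\ge h|i-j|.$$

If $p\ge2$, Lemma 3 applied to the points $x_{k_i}/\sqrt h$ yields $p\log^2p\le C/h$. Either $p\le h^{-1/2}$ or $\log p\ge\frac18\log(1/\varepsilon)$. In both cases $p\le C/(h\log^2(1/\varepsilon))$. Hence $|K|\le Qp\le C\varepsilon^{-3}/\log^2(1/\varepsilon)$. □

**Remark 2.** Suppose Steps 2 and 3 are replaced by $t_k=1/\ell$, under the same assumptions. By (10), each step either reaches feasibility or lowers $\Phi$ by at least $b_k/(2\ell)$. Once reached, feasibility persists, and by (5) and (7) each step then lowers $f$ by at least $b_k/(2\ell)$. So $N(\varepsilon)=O(\varepsilon^{-2})$. This is the usual reasoning for phase I–phase II methods [15].

## 4. Worst-case examples

The examples lead the iterates through a thin tube folded into the unit ball. For $n\ge3$ the tube contains about $\varepsilon^{-2}$ short zones, and crossing each zone takes about $\varepsilon^{-1}$ iterations. We first describe the folding. In this section the constants $\kappa$, $\rho$, $C$ and $R$ depend only on $n$.

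**Definition 2.** A *route of length $T$* is a sequence $(P_i)_{i\in\mathbb Z}$ in $\mathbb Z^n$ such that $\|P_{i+1}-P_i\|=1$ for all $i$, $P_{i+1}-P_i=e_1$ for $i<0$ and for $i\ge T$, and

$$|i-j|\le12\|P_i-P_j\|^2\quad\text{for all }i,j.\tag{15}$$

**Lemma 4.** *Let $n\ge2$. For all large $S$ there is a route with $\|P_i\|\le S$ for $0\le i\le T$, where $T\ge\kappa S^2$ if $n\ge3$, and $T\ge\kappa S^2/\log^2S$ if $n=2$.*

**Proof.** Consider a finite lattice path that satisfies (15) and joins opposite corners of a box containing it. Prolong it at its ends by outward segments perpendicular to two opposite faces. Then (15) still holds. Indeed, adding $k$ such edges between two vertices increases their index difference by $k$ and their squared distance by at least $k^2$.

We construct paths $\pi_j$, each lying in a box and joining its corner at the origin to the opposite corner. Let $\pi_0$ be the origin alone. Given $\pi_j$, let $e$ be the coordinate vector whose index is congruent to $j+1$ modulo $n$, and put $g_j=\lceil3^{j/2}\rceil$.

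Place three translates of the box in a row in direction $e$, with gaps $g_j$. Put translates of $\pi_j$ in the first and third boxes. In the second put the copy obtained by reflecting all coordinates other than that of $e$. Two segments of length $g_j$ parallel to $e$ join the copies into $\pi_{j+1}$.

The lengths satisfy $T_0=0$ and $T_{j+1}=3T_j+2g_j$. Since $g_j\le2\cdot3^{j/2}$,

$$2\cdot3^{j-1}\le T_j\le4\cdot3^j\qquad(j\ge1).$$

If two vertices of $\pi_{j+1}$ lie in one copy prolonged by its adjoining segments, (15) holds by induction and the first paragraph. Otherwise a whole gap separates them, and (15) follows from $T_{j+1}\le12g_j^2$.

A gap inserted at stage $i$ is tripled once every $n$ stages. The sum of the sides of the $j$th box is therefore at most

$$\sum_{i<j}2g_i3^{(j-i)/n}\le4\cdot3^{j/2}\sum_{l=1}^j3^{-l(1/2-1/n)}.$$

This is at most $20\cdot3^{j/2}$ for $n\ge3$, and equals $4j\,3^{j/2}$ for $n=2$. Take the largest $j$ for which the relevant bound is at most $S$, and prolong $\pi_j$ by two rays parallel to $e_1$. □

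The case $n=2$ shows that the order in Lemma 3 is sharp.

We shall use the following case of the extension theorem of Whitney [17] and Glaeser [10].

**Lemma 5** (Whitney, Glaeser). *Let $E\subset R^n$ be closed, and let $y:E\to R$ satisfy $|y(P)-y(P')|\le M\|P-P'\|^2$. Then there is $G\in C^1(R^n)$ with $G=y$ and $\nabla G=0$ on $E$, whose gradient has Lipschitz constant at most $CM$.*

Given a unit-speed curve $\gamma$, let $r(X)$ be the distance from $X$ to $\gamma$. When the nearest point is unique, let $q(X)$ be its parameter.

**Lemma 6.** *Let $n\ge2$. There are $\rho\in(0,1/10)$ and $C\ge1$ with the following property. For every route there are a smooth embedded unit-speed curve $\gamma:R\to R^n$, with $\gamma(q_i)=P_i$ and $1\le q_{i+1}-q_i\le C$, and a function $F\in C^\infty(R^n)$ with $\|\nabla^2F\|\le C$, such that the following hold on the tube $\mathcal T=\{r\le2\rho\}$.*

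*(a) The functions $q$ and $r^2$ are smooth, their Hessians have norm at most $C$, and $\|\nabla q\|\le2$.*

*(b) $1<\|\nabla F\|\le4$, $\ \nabla q^T\nabla F\le-1$ and $\ \nabla(r^2)^T\nabla F\ge r^2/4$.*

*(c) $-2\partial_1F\le\|\nabla F\|^2$.*

*(d) If $0\le i\le T$ and $X,Y\in\mathcal T$ are within $3\rho$ of $P_i$, then equality holds in (c) at $X$, and*

$$\nabla F(X)^T\nabla^2F(Y)\nabla F(X)\ge\tfrac14\|\nabla F(X)\|^2.$$

*(e) For $q\ge q_{T+1}$ the curve is a ray with direction $e_1$, and $F(X)=\mathrm{const}-3e_1^TX+r^2/2$.*

**Proof.** *The local model.* Near the origin let

$$\psi(X)=\|X-e_2\|-e_1^TX.$$

It satisfies $\|\nabla\psi+e_1\|=1$, that is,

$$\|\nabla\psi\|^2=-2\partial_1\psi.\tag{16}$$

We have $\nabla\psi(0)=-e_1-e_2$ and $\nabla^2\psi(0)=\mathrm{Id}-e_2e_2^T$. The quadratic form of this Hessian equals $1/2$ on the unit vector along $\nabla\psi(0)$. It is at least $1/2$ on unit vectors orthogonal to $\nabla\psi(0)$.

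Fix a short closed arc $\alpha$ of the integral curve of $-\nabla\psi$, with $0$ in its interior. Take it inside $(-1/2,1/2)^n$, and so short that $\|\nabla\psi\|>1$ on $\alpha$ and $\xi^T\nabla^2\psi\,\xi\ge\|\xi\|^2/4$ for vectors $\xi$ normal to $\alpha$.

*The curve.* By (15), the unit cubes centered at the $P_i$ have disjoint interiors. In the $i$th cube, join the center of the face shared with the previous cube to the center of the face shared with the next one. For $i<0$ and $i>T$ use a straight segment.

For $0\le i\le T$ use a smooth embedded arc that contains $P_i+\alpha$ with its orientation. Choose it to lie in the interior of the cube except at its ends, and to be straight and perpendicular to the faces near the ends. Use the same arc, up to translation, for each ordered pair of faces.

These arcs form $\gamma$. Only finitely many shapes occur, so (a) holds in a tube whose radius is independent of the route. All later choices are also made once for each shape, and hence all estimates are uniform.

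*The function near the curve.* Choose a smooth function $a(q)$ with $1<a\le3$, equal to $3$ except on a compact part of the interior of each copy of $\alpha$. On each copy require $a\ge\|\nabla\psi(\gamma-P_i)\|$, with equality exactly on a closed subarc having $P_i$ in its interior. Call this subarc the core. Such a choice is possible because $\|\nabla\psi\|\le2$. Put

$$W(X)=-\int_0^{q(X)}a(s)\,ds+\tfrac12r(X)^2.$$

Near the interior of $P_i+\alpha$ put $\widetilde W(X)=H(\psi(X-P_i))$, where $H$ is determined by $\widetilde W=W$ on that arc. Then $H'=a/\|\nabla\psi\|\ge1$, with equality at the values taken on the core.

Let $\chi(q)\in[0,1]$ be smooth, equal to one near the cores, and supported in the interiors of the copies of $\alpha$. Define

$$F_0=\chi\widetilde W+(1-\chi)W.$$

On $\gamma$ the functions $W$ and $\widetilde W$ have equal values and the same gradient $-a\gamma'$. So on $\gamma$ we have

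$$\nabla F_0=-a\gamma',\qquad\nabla^2F_0=\chi\nabla^2\widetilde W+(1-\chi)\nabla^2W.$$

For a normal vector $\xi$, we have $\xi^T\nabla^2W\xi=\|\xi\|^2$ and $\xi^T\nabla^2\widetilde W\xi=H'\xi^T\nabla^2\psi\,\xi\ge\|\xi\|^2/4$. Since $\nabla(r^2)=2(X-\gamma(q))$, it follows that

$$\nabla(r^2)^T\nabla F_0\ge r^2/2-O(r^3).$$

Also $\nabla q=\gamma'$ on $\gamma$. Hence $F_0$ satisfies (b) in a sufficiently thin tube.

For $q$ in the interior of $\{\chi=1\}$, (16) gives

$$\|\nabla F_0\|^2+2\partial_1F_0=H'(H'-1)\|\nabla\psi\|^2\ge0.$$

The remaining parameters form a closed set that misses the cores. For them the left side equals $a(a-2e_1^T\gamma')$ on $\gamma$. This is positive, because either $a=3$, or the point lies on a copy of $\alpha$ and $2e_1^T\gamma'=\|\nabla\psi\|<a$. By compactness, (c) holds in a thin tube.

Near $P_i$, $0\le i\le T$, we have $F_0=\psi(\cdot-P_i)+\mathrm{const}$. So (d) follows from (16) and continuity. Property (e) holds by construction. Fix $\rho$ so that all these statements hold for $r\le3\rho$.

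*Extension.* By (15),

$$|F_0(P_i)-F_0(P_j)|\le C|i-j|\le12C\|P_i-P_j\|^2.$$

Apply Lemma 5 to these values, and convolve the result with a fixed mollifier supported in the unit ball. We obtain a smooth $G$ with uniformly bounded Hessian. On the $i$th cube, $G-F_0(P_i)$ and $\nabla G$ are uniformly bounded. Thus $F_0-G$ and its first two derivatives are uniformly bounded on $\{r\le3\rho\}$.

Let $\zeta$ be a fixed smooth function of $r^2$, equal to one for $r\le2\rho$ and zero for $r\ge5\rho/2$. Then $F=G+\zeta(F_0-G)$ has the required properties. □

The lower bounds can now be proved.

**Theorem 2.** *Let $n\ge2$ and $\sigma_0>0$. There are $\kappa=\kappa(n)>0$ and $\varepsilon_0=\varepsilon_0(n,\sigma_0)>0$ with the following property. For every $0<\varepsilon<\varepsilon_0$ there are a strictly feasible problem*

$$\min\ e_1^Tx\quad\text{s.t.}\quad c(x)\le0,\qquad c\in C^\infty(R^n),$$

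*and a nonempty open set of initial points for which Algorithm 1, with $B_k=\mathrm{Id}$ and any admissible $\beta$ and $\omega$, satisfies the following.*

1. *Assumptions 1, 2 and 4 hold for the whole run, with $D=4$ and $L=M_1=M_2=1$.*
2. *$N(\varepsilon)\ge\kappa\varepsilon^{-3}$ if $n\ge3$, and $N(\varepsilon)\ge\kappa\varepsilon^{-3}/\log^2(1/\varepsilon)$ if $n=2$.*
3. *If $n\ge4$, then $\nabla c$ vanishes nowhere, so Assumption 3 holds as well.*

**Proof.** Take $\rho$ and $C$ from Lemma 6, and put $R=100C/\rho^2$. Throughout, $\varepsilon$ is sufficiently small. Take the route of Lemma 4 with $S=1/(2\varepsilon R)$, and the corresponding $F$. Define

$$X^*=P_T+\frac{2}{\varepsilon R}e_1,\qquad x^*=\varepsilon RX^*,\qquad c(x)=\varepsilon^2R\left[F\Big(\frac{x}{\varepsilon R}\Big)-F(X^*)\right].$$

Writing $X=x/(\varepsilon R)$, we have

$$\nabla c(x)=\varepsilon\nabla F(X),\qquad\nabla^2c(x)=\nabla^2F(X)/R.$$

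Thus $\|\nabla^2c\|\le1/100$. Also $\|x^*\|\le5/2$, $c(x^*)=0$ and $\nabla c(x^*)=-3\varepsilon e_1$. The problem is therefore strictly feasible, and $\|\nabla c\|\le1/10$ and $|c|\le1$ on the ball of radius $4$. The initial points are those with $\|X_0-P_0\|<\rho$.

*The iterates follow the tube.* Suppose that $r(X_k)\le\rho$ and $q(X_k)\le q_{T+1}$. By Lemma 6(b), $F$ decreases along $\gamma$ and $F(X_k)\ge F(P_{T+1})-4\rho$. By Lemma 6(e),

$$c(x_k)\ge6\varepsilon-(3+4\rho)R\varepsilon^2\ge5\varepsilon.$$

Since $\|\nabla c(x_k)\|\le4\varepsilon$, the pair

$$d_k=-\nabla c(x_k),\qquad z_k=c(x_k)-\|d_k\|^2>4\varepsilon\tag{17}$$

is feasible for (2). It is optimal, with multipliers $v=0$ and $\mu_1=1$. In particular $\|d_k\|>\varepsilon$.

The trial points are $Y=X_k-\tau\nabla F(X_k)$ with $0\le\tau=t/R\le1/R$. They lie in $\mathcal T$ because $4/R\le\rho$. Lemma 6(a), (b) and Taylor's formula give

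$$r(Y)^2\le(1-\tau/4)r(X_k)^2+8C\tau^2\le\rho^2,$$

$$0\le\tau-8C\tau^2\le q(Y)-q(X_k)\le8t/R\le\rho.\tag{18}$$

So the iterates stay in $\{r\le\rho\}$ and move forward until $q$ first exceeds $q_{T+1}$. Call this part of the run the first phase. Its iterates and trial points satisfy $\|x\|\le1$.

*The penalty parameter.* In the first phase $\Delta_k=\|d_k\|^2$, by (17). Lemma 6(c) shows that the quotient in (3) satisfies

$$s_k=1-\frac{\partial_1F(X_k)}{\varepsilon\|\nabla F(X_k)\|^2}\le\sigma:=1+\frac1{2\varepsilon}.\tag{19}$$

Equality holds for $k=0$, by Lemma 6(d). Since $\sigma\ge2\sigma_0$ for small $\varepsilon$, Step 2 sets $\sigma_1=\sigma$. By (19), the parameter does not change again in this phase.

*The slow zones.* Suppose that $|q(X_k)-q_i|\le\rho$ for some $1\le i\le T$. Then $X_k$ and all its trial points are within $3\rho$ of $P_i$. Equality holds in (19), so $\theta_\sigma(x_k;d_k)=-\|d_k\|^2$. Using $\Phi\ge c$, $\Phi(x_k)=c(x_k)$ and Lemma 6(d), we obtain

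$$\Psi_\sigma(x_k+td_k)-\Psi_\sigma(x_k)\ge\Big(-t+\frac{\sigma t^2}{8R}\Big)\|d_k\|^2\qquad(0\le t\le1).$$

An accepted step does not increase $\Psi_\sigma$. Hence $t_k\le8R/\sigma\le16R\varepsilon$, and by (18) the step advances $q$ by at most $128\varepsilon$.

Again by (18), the first iterate with $q\ge q_i-\rho$ has $q\le q_i$. Crossing the $i$th zone therefore takes at least $\rho/(128\varepsilon)$ iterations. The $T$ zones are disjoint and lie between $q(X_0)$ and $q_{T+1}$. Since $\|d_k\|>\varepsilon$ throughout the first phase,

$$N(\varepsilon)\ge\frac{\rho T}{128\,\varepsilon}.$$

Lemma 4 now gives assertion 2.

*The rest of the run.* Write $x=x^*+(-u,y)$ with $u\in R$ and $y\in R^{n-1}$. The first iterate after the first phase belongs to

$$Z=\{x:\ -1/2\le u\le2-\varepsilon R,\ \ \|y\|\le\rho\varepsilon R\}.$$

On $Z$ we have $c=3\varepsilon u+\|y\|^2/(2R)$, by Lemma 6(e). The solution of (2) is $d=-(1-\mu)e_1-\mu\nabla c$, where $\mu$ maximizes the dual function $\mu c-\frac12\|(1-\mu)e_1+\mu\nabla c\|^2$ on $[0,1]$. Thus, uniformly on $Z$,

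$$\mu=\min\left\{1,\ \frac{1+3\varepsilon+c}{(1+3\varepsilon)^2+\|y\|^2/R^2}\right\},\qquad e_1^Td=\min\{3\varepsilon,\ 3\varepsilon u+O(\varepsilon^2)\}.$$

The remaining components of $d$ are $-\mu y/R$, so $\|y\|$ does not increase. The first component is $O(\varepsilon)$. It is positive for $u\ge1/4$ and negative for $u\le-1/4$. Hence $x+td\in Z$ for all $x\in Z$ and $0\le t\le1$. Since $\|x\|\le3.1$ on $Z$, assertion 1 follows.

*Assumption 3.* For $n\ge4$, carry out the construction in $R^{n-1}$ and call the resulting constraint $\bar c$. Choose a smooth $\eta\ge0$ on $R^{n-1}$ whose zero set is exactly the closed tube $\varepsilon R\,\mathcal T$. Define

$$c(\bar x,s)=\bar c(\bar x)+s\,\eta(\bar x).$$

Off the tube, $\partial c/\partial s>0$. On the tube, $\eta$ and $\nabla\eta$ vanish, so $\nabla c=(\nabla\bar c,0)\ne0$ by Lemma 6(b).

All iterates and trial points of the $(n-1)$-dimensional run lie in the tube. That run is therefore reproduced, with $s$ constant, from every initial value $s\in(-1,1)$, and it stays in the ball of radius $4$. Multiplying $\eta$ by a small positive number ensures Assumption 2 with $L=1$. □

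Theorems 1 and 2 give the orders announced in Section 1 whenever $D\ge4$, $L\ge1$ and $M_1\le1\le M_2$.

**Remark 3.** The proof of Theorem 2 uses only that $0<t_k\le1$ and that the step does not increase $\Psi_{\sigma_{k+1}}$. The lower bounds therefore hold for every line search with these two properties, including exact minimization over $[0,1]$.

## 5. Conclusions

Under Assumptions 1, 2 and 4, the worst-case iteration count of Algorithm 1 has order $\varepsilon^{-3}$ for $n\ge3$ and $\varepsilon^{-3}/\log^2(1/\varepsilon)$ for $n=2$. The examples work because rule (3) can choose a penalty parameter of order $1/\varepsilon$ that passes the descent test with no margin. Neither a better monotone line search on $[0,1]$ nor, for $n\ge4$, Assumption 3 removes this effect.

Two questions are not settled here. For $n=2$ and $n=3$ we have shown $\nabla c\ne0$ only on a tube containing the run, so the effect of the global Assumption 3 in those dimensions remains open. The lower bounds also use identity matrices, and they do not determine the complexity of a particular quasi-Newton update such as damped BFGS.
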